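\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hmargin=1.25in,vmargin=1.15in]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hb}{\bar h}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nor}[1]{\|{#1}\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Plastic Synchronization of Noise:\\ Learning the Regularizer from Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input noise regularizes a learning system, and the coupling among the noise sources decides which regularizer is imposed. Here we show that the coupling can be learned. We consider $n$ linear regression tasks in dimension $d$, with $m$ examples each, and a signed noise network whose coupling matrix follows a local Hebbian rule. After homogenization and time averaging, the system is an online EM algorithm, for which we prove two global guarantees. In both, the inputs of a task may be chosen by an adversary who does not know the regression vector of that task. First, suppose that the tasks share a second moment of rank $r$ and have bounded kurtosis, and that the label noise is Gaussian with known variance $\sigma^2$. With a suitable plasticity rate, the expected cumulative error is then at most $1+\epsilon$ times that of the best quadratic regularizer, plus a term of order $\sigma^2rd/\epsilon$ times a logarithm. Second, suppose only that the inputs are bounded and that the tasks are drawn at random from a bounded population in an unknown $r$-dimensional subspace. Up to logarithmic factors, $r$ examples per task and $rd$ examples in all then suffice to predict most held-out labels to within the noise level. Neither result requires isotropy, incoherence or a spectral gap, and both depend on the signal-to-noise ratio only through its logarithm.
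\end{abstract}

\section{Introduction}
An organism that must learn each new task from a handful of examples has to bring the right prior to it. Noise offers one way of holding such a prior, since training on perturbed inputs is equivalent to penalizing the weights~\citep{Bishop}. \citet{BS} showed that when the perturbations are generated by a network of coupled sources, the penalty is determined by the inverse of the coupling matrix. They proposed that feedback could calibrate regularization by changing the synchronization of the sources. In their analysis the coupling follows a schedule given in advance. This leaves open whether a circuit can find a good coupling by itself, and how much experience it would need.

In this paper we answer both questions for linear tasks. We let each entry of the coupling matrix relax toward the product of the two readout weights that it links. The three parts of the system then divide the work of empirical Bayes inference: the noise network inverts a prior covariance, ambient noise makes the learner sample the posterior, and plasticity re-estimates the prior (Section~\ref{sec:model}). The averaged system is the online form~\citep{CM} of the EM algorithm for random-effects models~\citep{LW}. The likelihood behind it is not concave, and the general theory gives only asymptotic convergence to stationary points. Batch versions have been used with success for meta-learning by~\citet{KKS} and for rank minimization by~\citet{XW}. The latter rule out spurious minima in a rank-one case, and leave general recovery guarantees open.

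The underlying statistical problem is that of learning a linear representation shared by many tasks~\citep{Baxter}. If $n$ tasks lie in an $r$-dimensional subspace of $\bbR^d$, there are about $r(n+d)$ unknowns, and one hopes for a total squared error of about $\sigma^2r(n+d)$. Efficient methods that work with few examples per task fall into two groups. Spectral, alternating and trace-norm methods are analyzed for nearly isotropic random inputs, usually with well-conditioned tasks~\citep{TJJ,TJNO,BKF}. Their counterparts in matrix completion need entries that are sampled uniformly~\citep{KLLST23,CLY}, or that include a uniform sample~\citep{KLLST24}. Norm-based analyses allow arbitrary inputs~\citep{FS,DCSP,BHKL}, but their error scales with the size of the signal, so that the sample size needed to reach the noise level is polynomial in the signal-to-noise ratio. Distribution-free sample bounds with very few examples per task are also known for classification, without an efficient algorithm~\citep{ABBSSU}.

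We show that the Hebbian rule reaches the noise level on arbitrary inputs. The one requirement linking inputs and tasks is that the inputs of a task be chosen without knowledge of its regression vector. Under a fourth-moment condition, and with a known noise variance, the rule competes with the best quadratic regularizer at a cost whose order cannot be improved in general (Section~\ref{sec:oracle}). For an arbitrary bounded population of tasks in a subspace, it predicts most held-out labels accurately once the sample exceeds the number of unknowns by logarithmic factors (Section~\ref{sec:free}). To our knowledge, no polynomial-time method was known to have either property. Proofs are collected in the Appendix.

\section{Learning a sequence of tasks with a plastic noise network}
\label{sec:model}
Task $t=1,\ldots,n$ consists of an input matrix $X_t\in\bbR^{m\times d}$, with rows $x_{t1},\ldots,x_{tm}$, and labels
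\[
y_t=X_t\theta_t+\xi_t .
\]
The regression vector $\theta_t\in\bbR^d$ is unknown, and $\xi_t$ is label noise. The case of most interest is $m\ll d$, in which no task can be solved in isolation. We write $\cF_t$ for the information available just before $\theta_t$ is drawn. It includes all earlier tasks and {\em the current inputs} $X_t$.

Within a task (whose index we drop), the learner descends the unpenalized square loss. Its inputs are perturbed by processes $Z^i\in\bbR^d$, and it is also subject to ambient noise:
\begin{subequations}\label{eqn:sde}
\begin{align}
dw&=-\sum_{i=1}^m\bigl(\scal{x_i+Z^i}{w}-y_i\bigr)(x_i+Z^i)\,ds+\sqrt{2T}\,dB,\\
dZ^i&=-\frac1\varepsilon KZ^i\,ds+\sqrt{\frac{2T}{m\varepsilon}}\,dB^i,\qquad i=1,\ldots,m .
\end{align}
\end{subequations}
The Brownian motions are independent, $T>0$ is a fixed noise intensity, and $K$ is a positive definite coupling matrix. It takes the place of the Laplacian-plus-leak matrix of~\citet{BS}, with two differences. The coupling now acts among the $d$ input channels, and it may have either sign: channels $j$ and $k$ are pulled together when $K_{jk}<0$ and pushed apart when $K_{jk}>0$.

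\subsection{Homogenization}
When the input noise is fast it can be averaged out, as in~\citep{PV,BS}.

\begin{proposition}\label{prop:avg}
Fix $K,X,y$ and $w(0)$, and let the $Z^i$ be stationary. Define
\begin{equation}\label{eqn:post}
\Sigma=\bigl(K^{-1}+T^{-1}X^\top X\bigr)^{-1},\qquad \mu=T^{-1}\Sigma X^\top y .
\end{equation}
As $\varepsilon\to0$ and then $s_0\to\infty$, the averages of $w$ and $ww^\top$ over $[0,s_0]$ converge in probability to $\mu$ and $\mu\mu^\top+\Sigma$.
\end{proposition}

The mean $\mu$ minimizes $\nor{y-Xw}^2+Tw^\top K^{-1}w$, and we take it as the learner's answer to the task. In Bayesian terms, $\cN(\mu,\Sigma)$ is the posterior under the prior $\cN(0,K)$.

\subsection{Plasticity of the coupling}
After each task, let $K_{jk}$ move a fraction $h\in(0,\frac12]$ of the way toward the time average of $w_jw_k$. This rule is local, in that each link uses only the weights at its two ends. In the limit of Proposition~\ref{prop:avg} it reads
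\begin{equation}\label{eqn:rule}
K_{t+1}=(1-h)K_t+h\bigl(\mu_t\mu_t^\top+\Sigma_t\bigr),
\end{equation}
where $\mu_t,\Sigma_t$ are given by~\eqref{eqn:post} with $K_t,X_t,y_t$. The results below concern this averaged system. As an algorithm, it makes one pass through the tasks and uses $\cO((d+m)^3)$ arithmetic operations on each.

We measure performance in two ways. The first is the cumulative error on the given inputs,
\[
R_n=\sum_{t=1}^n\bbE\nor{X_t(\mu_t-\theta_t)}^2 .
\]
The second concerns held-out examples. Let $\mu_t^{(i)}$ be the estimate~\eqref{eqn:post} computed from $K_t$ and task $t$ with its $i$-th example removed, and put
\begin{equation}\label{eqn:loo}
\ell_t=\sum_{i=1}^m\min\Bigl\{1,\ T^{-1}\scal{x_{ti}}{\mu_t^{(i)}-\theta_t}^2\Bigr\}.
\end{equation}
This bounds the number of held-out predictions that are wrong by more than $\sqrt T$. The truncation is needed with arbitrary inputs, since a held-out example may probe a direction that the others do not see.

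\section{Plasticity competes with the best regularizer}
\label{sec:oracle}
In this section the tasks share an unknown second moment $\Gamma\succeq0$. We make three assumptions.
\begin{enumerate}\itemsep 0pt
\item[(A1)] $\bbE[\theta_t\theta_t^\top\mid\cF_t]=\Gamma$, and for some $\beta\ge3$, $\bbE[\scal{v}{\theta_t}^4\mid\cF_t]\le\beta(v^\top\Gamma v)^2$ for all $v$.
\item[(A2)] $\xi_t\sim\cN(0,\sigma^2I)$ is independent of $\cF_t$ and $\theta_t$, and $T=\sigma^2$.
\item[(A3)] For some $r\ge1$, almost surely
$\nu_t:=\tr\bigl[X_t\Gamma X_t^\top(\sigma^2I+X_t\Gamma X_t^\top)^{-1}\bigr]\le r$ for all $t$.
\end{enumerate}
Gaussian tasks satisfy (A1) with $\beta=3$. Assumption (A3) holds for all inputs as soon as $r\ge\min(\rank\Gamma,m)$. In particular, $X_t$ may be chosen by an adversary who knows $\Gamma$ and the entire past.

An oracle that knows $\Gamma$ would use the coupling $K=\Gamma$ (as a limit, if $\Gamma$ is singular). This gives the best estimator that is linear in $y_t$, and the best of all estimators when $\theta_t\sim\cN(0,\Gamma)$ given $\cF_t$. Its cumulative error is
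\[
R_n^*=\sigma^2\sum_{t=1}^n\bbE\,\nu_t\le\sigma^2rn .
\]

\subsection{Convergence behavior}
\begin{theorem}\label{thm:oracle}
Assume (A1)--(A3). Let $K_1$ be any positive definite matrix, let $h\le1/(500\beta r)$, and set
\[
\Lambda=\tr(K_1^{-1}\Gamma)+\bbE\log\det\Bigl(I+\frac{h}{\sigma^2}K_1\sum_{t=1}^nX_t^\top X_t\Bigr).
\]
Then the system~\eqref{eqn:rule} satisfies
\begin{equation}\label{eqn:oracle}
R_n\le(1+1000\beta rh)\,R_n^*+\frac{6\sigma^2\Lambda}{h},
\qquad
\sum_{t=1}^n\bbE\,\ell_t\le\frac{230R_n^*}{\sigma^2}+\frac{128\Lambda}{h}.
\end{equation}
\end{theorem}

We have not tried to optimize the constants. To read the bound, suppose that the inputs have norm at most one and that $K_1=\kappa I$ with $\kappa\ge\tr\Gamma/d$. For $\epsilon\in(0,1]$, the choice $h=\epsilon/(1000\beta r)$ gives
\begin{equation}\label{eqn:simple}
R_n\le(1+\epsilon)R_n^*+\frac{6000\beta}{\epsilon}\,\sigma^2rd\,\Bigl[1+\log\Bigl(1+\frac{\kappa nm}{d\sigma^2}\Bigr)\Bigr].
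\end{equation}

The reason that no condition on the inputs appears can be seen at first order in $h$. Consider $\tr(K^{-1}\Gamma)+\log\det K$, which is, up to constants, the cross-entropy of the tasks under the prior $\cN(0,K)$. Let $C=\sigma^2I+XKX^\top$ and $C_*=\sigma^2I+X\Gamma X^\top$ be the predicted and true second moments of the labels. The expected derivative of the cross-entropy along~\eqref{eqn:rule}, at $h=0$, is
\[
\tr\bigl[(K-\Gamma)X^\top C^{-1}(C_*-C)C^{-1}X\bigr]=-\nor{I-C^{-1/2}C_*C^{-1/2}}_F^2 .
\]
Whatever $X$ may be, the prior improves by an amount that measures how badly it fits the current inputs, and the same quantity bounds the excess error. The work lies in extending this to steps as large as $h\asymp1/r$, uniformly in $m$, $d$ and the size of the misfit. The trace-determinant potential is the one that~\citet{BN} introduced for quasi-Newton updates. The idea of following EM through a divergence to the target goes back to~\citet{CT}.

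\subsection{Optimality}
The order of the bound cannot be improved in general, and feedback is needed to attain it.

\begin{proposition}\label{prop:lower}
Let $r\le d$ be an integer, let $X_t=I_d$, and let $\Gamma=WW^\top$, where $W\in\bbR^{d\times r}$ has independent $\cN(0,\sigma^2)$ entries. Given $W$, let the $\theta_t$ be independent $\cN(0,\Gamma)$ vectors, with label noise as in (A2). On average over $W$:
\begin{enumerate}\itemsep 0pt
\item[(i)] every procedure that estimates $\theta_t$ from $y_1,\ldots,y_t$ has cumulative error at least
\[
\sigma^2r\max\Bigl\{\frac n4,\ d\log\Bigl(1+\frac{n}{r+3}\Bigr)\Bigr\};
\]
\item[(ii)] every schedule of couplings fixed in advance has cumulative error at least $\sigma^2dn/2$.
\end{enumerate}
\end{proposition}

In this example, Theorem~\ref{thm:oracle} with $K_1=r\sigma^2I$ and $h=1/(3000r)$ gives $\cO\bigl(\sigma^2r[n+d\log(1+n)]\bigr)$. This matches (i) up to an absolute constant whenever $n\ge r^2$.

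\subsection{Discussion}
\begin{enumerate}\itemsep 0pt
\item For bounded inputs and $h$ of order $n^{-1/2}$, the excess error per task tends to zero as $n$ grows, from every initial coupling. This holds even when the inputs do not identify $\Gamma$.
\item The smallest nonzero eigenvalue of $\Gamma$ plays no role. Nor must $\Gamma$ have low rank, since (A3) counts only the degrees of freedom that the oracle uses on a single task.
\item Ambient noise is a necessary part of the mechanism, as it supplies the term $\Sigma_t$ in~\eqref{eqn:rule}. Suppose that this term is deleted, and take $d=m=1$, $X_t=1$ and $\Gamma=\sigma^2$. Then
\[
\bbE[K_{t+1}\mid K_t]=(1-h)K_t+\frac{2h\sigma^2K_t^2}{(K_t+\sigma^2)^2}\le\Bigl(1-\frac h2\Bigr)K_t ,
\]
so the coupling collapses to zero and the learner comes to ignore its data.
\end{enumerate}

\section{Learning from an arbitrary population of tasks}
\label{sec:free}
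The moment condition (A1) is restrictive when some directions occur rarely, or when tasks come at very different scales. We now remove it, and also allow a fraction of the tasks to be unrelated to the rest.
\begin{enumerate}\itemsep 0pt
\item[(B1)] There is a population $v_1,\ldots,v_{n_0}\in\bbR^d$, with $n_0\ge2n$ and $\nor{v_j}\le1$. All but a fraction $\eta$ of its members lie in a subspace $U$ of dimension $r\ge1$. Given $\cF_t$, the task $\theta_t$ is drawn uniformly from the members not drawn before.
\item[(B2)] All inputs satisfy $\nor{x_{ti}}\le1$.
\item[(B3)] Given $\cF_t$ and the member drawn, $\xi_t$ has mean zero and covariance at most $TI$, where $0<T\le1$.
\end{enumerate}
Noiseless labels are allowed in (B3), and $\sqrt T$ is then simply the accuracy sought. Independent draws from any distribution on the unit ball are also covered, with $\eta$ the mass outside $U$. To see this, condition on the unordered collection of the first $2n$ draws and average the bound below.

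\begin{theorem}\label{thm:free}
Assume (B1)--(B3), let $m\ge2$, and put $b=\log(2+nm/T)$. There is an absolute constant $c_0$ such that, for $K_1=I$ and every $h\in[\frac1m,\frac12]$, the system~\eqref{eqn:rule} satisfies
\begin{equation}\label{eqn:free}
\frac1{nm}\sum_{t=1}^n\bbE\,\ell_t\le c_0\Bigl(\frac{rb^2}{m}+\frac{db}{hnm}+hrb+\eta b\Bigr).
\end{equation}
\end{theorem}

Two choices of $h$ are useful. The choice $h=1/m$ requires no knowledge of $r$ or $\eta$, and gives
\begin{equation}\label{eqn:free-simple}
\frac1{nm}\sum_{t=1}^n\bbE\,\ell_t\le 2c_0\Bigl(\frac{rb^2}{m}+\frac{db}{n}+\eta b\Bigr).
\end{equation}
If $r$ is known and $\epsilon\le\frac12$, the choice $h=\epsilon/(rb)$ makes the right side of~\eqref{eqn:free} at most $c_0(3\epsilon+\eta b)$ as soon as
\[
m\ge rb^2/\epsilon\qquad\text{and}\qquad nm\ge rdb^2/\epsilon^2 .
\]
For fixed $\epsilon$ these are, up to the factor $b^2$, the number of coefficients in one task and the number of entries in a basis of $U$.

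The proof uses the same potential as before, but with a matrix $\Gamma$ that describes only the typical members of the population. These are selected by the outlier removal argument of~\citet{BFKV} and~\citet{DV}. The selection takes place in the analysis alone. The rule treats all tasks alike, and can afford to because an atypical task enters the potential through a logarithm.

\subsection{Generalization and matrix completion}
When the inputs of a task are independent draws from a distribution, $\ell_t/m$ estimates the error on a fresh input. The distribution may be different for every task.

\begin{corollary}\label{cor:mc}
Let $\Theta$ be any $2n\times d$ matrix of rank $r\ge1$ whose rows have norm at most one. Let $\cP_1,\ldots,\cP_{2n}$ be any distributions on the unit ball of $\bbR^d$, matched to the rows by a uniformly random permutation. Suppose that for each row $\theta$ we observe $(x,\scal{x}{\theta})$ at $m\ge2$ independent points $x$ from its distribution. Let $0<\delta\le1$ and $b=\log(2+nm/\delta^2)$. Then two runs of~\eqref{eqn:rule}, with $K_1=I$, $h=1/m$ and $T=\delta^2$, give estimates $\hat\theta$ of all the rows such that
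\[
\Pr\bigl(|\scal{x}{\hat\theta-\theta}|>\delta\bigr)\le2c_0\Bigl(\frac{rb^2}{m}+\frac{db}{n}\Bigr).
\]
The probability is over the matching, the data, a uniformly chosen row, and a fresh point $x$ from the distribution of that row.
\end{corollary}

If the $\cP_t$ are supported on coordinate vectors, this is matrix completion. For uniform sampling, \citet{KLLST23} showed, with a faster algorithm, that most of a low-rank matrix can be recovered to high accuracy without incoherence. Corollary~\ref{cor:mc} gives a guarantee of this kind for arbitrary sampling distributions, including ones that concentrate on small, overlapping groups of columns. It does not cover sampling that depends on the values in the row. The random matching is what excludes this, and we do not know whether it can be dispensed with.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:avg}}
Realize $Z=(Z^i)_i$ as one stationary ergodic process evaluated at time $s/\varepsilon$. Each $Z^i$ has covariance $(T/m)K^{-1}$. The drift of $w$ is $-A_sw+c_s$, where
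\[
A_s=\sum_i(x_i+Z^i)(x_i+Z^i)^\top\succeq0,\qquad c_s=\sum_iy_i(x_i+Z^i).
\]
These have means $\bar A=X^\top X+TK^{-1}$ and $\bar c=X^\top y$. Let $\bar w$ solve $d\bar w=(\bar c-\bar A\bar w)ds+\sqrt{2T}dB$, with the same $B$ and initial value, and put
\[
\rho(s)=\int_0^s\bigl[(\bar A-A_{s'})\bar w(s')+c_{s'}-\bar c\bigr]ds' .
\]
By the ergodic theorem, almost surely as $\varepsilon\to0$, the integrals of $A_s-\bar A$ and $c_s-\bar c$ tend to zero uniformly on $[0,s_0]$, and $\int_0^{s_0}\nor{A_s}ds$ stays bounded. Approximating the continuous path $\bar w$ by step functions gives $\sup\nor{\rho}\to0$. The process $e=w-\bar w-\rho$ satisfies $\dot e=-A_s(e+\rho)$ and $e(0)=0$. Since $A_s\succeq0$, we get $\sup\nor{e}\le\sup\nor{\rho}\int_0^{s_0}\nor{A_s}ds\to0$. Hence $w\to\bar w$ uniformly on $[0,s_0]$. Finally, $\bar w$ is an ergodic Ornstein-Uhlenbeck process with stationary law $\cN(\bar A^{-1}\bar c,T\bar A^{-1})=\cN(\mu,\Sigma)$. $\qed$

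\subsection{Two lemmas on a single task}
Fix a task, drop its index, and write $K^+$ for the updated coupling. For any $\Gamma\succeq0$, define
\[
\hb=\frac h{1-h},\qquad \Phi_\Gamma(K)=\frac{\tr(K^{-1}\Gamma)}{1-h}+\log\det K,\qquad \psi(x)=\sqrt{1+2x}-1 .
\]
We use the following $m\times m$ matrices, which are functions of $XKX^\top$ and therefore commute:
\begin{gather*}
C=TI+XKX^\top,\qquad H=I-TC^{-1},\\
V=TI+(1-h)XKX^\top,\qquad N=TV^{-1},\qquad P=I-N .
\end{gather*}
The eigenvalues of $H,N,P$ lie in $[0,1]$, and comparing eigenvalues shows that
\begin{equation}\label{eqn:HP}
P\preceq H\preceq\frac{P}{1-h},\qquad H-P=hHN .
\end{equation}
By the Woodbury identity, $\mu=KX^\top C^{-1}y$ and $\Sigma=K-KX^\top C^{-1}XK$. In particular $X\mu=Hy$. Finally, let
\[
M=V^{-1/2}X\Gamma X^\top V^{-1/2},\qquad u=V^{-1/2}y,\qquad a=h\,u^\top Hu,
\]
\[
p=\nor{P}_F^2,\qquad q=\tr M,\qquad f(\theta)=\theta^\top X^\top V^{-1}X\theta .
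\]

\begin{lemma}\label{lem:step}
We have $(K^+)^{-1}\preceq K^{-1}+(h/T)X^\top X$. Moreover, $\Delta:=\Phi_\Gamma(K^+)-\Phi_\Gamma(K)$ satisfies
\begin{align}
\Delta&\le\hb q-h\tr H+\log(1+a)-\frac{\hb\,u^\top Mu}{1+a}\label{eqn:step1}\\
&\le\hb q-h\tr H+a-\psi(\hb\,u^\top Mu).\label{eqn:step2}
\end{align}
\end{lemma}
\begin{proof}
Write $K^+=K^\circ+h\mu\mu^\top$, where $K^\circ=K-hKX^\top C^{-1}XK$. Since $V=C-hXKX^\top$, the Woodbury and determinant identities give
\[
(K^\circ)^{-1}=K^{-1}+hX^\top V^{-1}X,\qquad \det K^\circ=\det K\,\det(I-hH).
\]
It follows that $z:=(K^\circ)^{-1}\mu=X^\top V^{-1}y$, that $h\mu^\top z=a$, and that $z^\top\Gamma z=u^\top Mu$. The rank-one update formulas now yield
\[
(K^+)^{-1}=K^{-1}+hX^\top V^{-1}X-\frac{h\,zz^\top}{1+a},\qquad \det K^+=(1+a)\det K^\circ .
\]
The first claim follows because $V\succeq TI$, and~\eqref{eqn:step1} follows because $\log\det(I-hH)\le-h\tr H$.

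For $a\ge0$ we have $\log(1+a)\le a-a^2/(2+2a)$, as one sees by differentiating. Also $x=\psi(x)+\psi(x)^2/2$, so that $a^2/2+x-(1+a)\psi(x)=(a-\psi(x))^2/2\ge0$. Hence, for $x\ge0$,
\[
\log(1+a)-\frac{x}{1+a}\le a-\frac{a^2/2+x}{1+a}\le a-\psi(x),
\]
which gives~\eqref{eqn:step2}.
\end{proof}

Iterating the first claim shows that, for every $\Gamma\succeq0$ and every $t\le n+1$,
\begin{equation}\label{eqn:floor}
\Phi_\Gamma(K_t)\ge\log\det K_t\ge\log\det K_1-\log\det\Bigl(I+\frac hTK_1\sum_{t'=1}^nX_{t'}^\top X_{t'}\Bigr).
\end{equation}

\begin{lemma}\label{lem:loo}
Fix $K,X,\theta$, and let $\xi$ have mean zero and covariance at most $TI$. Then the loss~\eqref{eqn:loo} satisfies $\bbE_\xi\,\ell\le16p+4f(\theta)$.
\end{lemma}
\begin{proof}
The leave-one-out formula for ridge regression is $y_i-\scal{x_i}{\mu^{(i)}}=((I-H)y)_i/(1-H_{ii})$. Subtracting $\xi_i$ gives
\[
\scal{x_i}{\theta-\mu^{(i)}}=\frac{((I-H)X\theta)_i-\sum_{j\ne i}H_{ij}\xi_j}{1-H_{ii}} .
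\]
An index with $H_{ii}>\frac12$ contributes at most $1\le4H_{ii}^2$ to $\ell$. Any other index contributes, in expectation, at most $4T^{-1}((I-H)X\theta)_i^2+4\sum_{j\ne i}H_{ij}^2$. Therefore
\[
\bbE_\xi\,\ell\le4\nor{H}_F^2+4T\,\theta^\top X^\top C^{-2}X\theta .
\]
By~\eqref{eqn:HP} and $h\le\frac12$ we have $\nor{H}_F^2\le4p$, and $TC^{-2}\preceq C^{-1}\preceq V^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
We may assume that $\Lambda<\infty$. In the first three steps we fix a task, write $\nu=\nu_t$, and condition on $\cF_t$. By (A1) and (A2), $\bbE\,uu^\top=N+M$. Define
\[
F=\nor{M-P}_F^2,\qquad G=\bbE\,u^\top Mu=\tr M(N+M),\qquad D=\min\{F,\ p+q\}.
\]
Expanding the first two gives
\begin{equation}\label{eqn:GF}
G-F=q+\tr PM-p,\qquad \nor{M}_F^2\le G\le q+\nor{M}_F^2 .
\end{equation}

\paragraph{Step 1: spectral estimates.}
Let $\lambda_i$ be the eigenvalues of $M$. Since $V\succeq TI$, they are dominated by those of $X\Gamma X^\top/T$, so $\sum_i\lambda_i/(1+\lambda_i)\le\nu\le r$. Since $M-P\succeq M-I$, Weyl's inequality gives $F\ge\sum_i(\lambda_i-1)_+^2$. Treating $\lambda\le3$ and $\lambda\ge3$ separately, we find
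\[
\lambda\le(\lambda-1)_+^2+\frac{4\lambda}{1+\lambda},\qquad
\lambda(1+\lambda)\le3(\lambda-1)_+^2+\frac{16\lambda}{1+\lambda}.
\]
Sum these over the eigenvalues, and note that $F\ge p-2q$. We obtain
\begin{equation}\label{eqn:spec}
q\le F+4\nu,\qquad p\le3F+8\nu,\qquad G\le3F+16\nu,\qquad p+q\le4D+12\nu .
\end{equation}
In addition, Cauchy-Schwarz gives $q^2\le\sum_i\frac{\lambda_i}{1+\lambda_i}\sum_i\lambda_i(1+\lambda_i)\le r(q+G)$, and so
\begin{equation}\label{eqn:q}
q\le r+\sqrt{rG}.
\end{equation}

\paragraph{Step 2: drift of the potential.}
By (A1), (A2) and $\beta\ge3$, every linear functional of $y$ has fourth moment at most $\beta$ times its squared second moment. Diagonalizing $M$ and using the triangle inequality in $L^2$ gives $\bbE(u^\top Mu)^2\le\beta G^2$. Next, $\psi(x)=2x/(1+\sqrt{1+2x})\ge x/\sqrt{1+x}$. Apply Jensen's inequality to the convex function $(1+x)^{-1/2}$, under the law of $x=\hb u^\top Mu$ reweighted by $x$. This gives
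\[
\bbE\,\psi(\hb u^\top Mu)\ge\frac{\hb G}{\sqrt{1+\beta\hb G}},
\]
which is also true when $G=0$. By~\eqref{eqn:HP},
\[
\bbE a-h\tr H=h\tr HM-h\tr HP\le\hb\tr PM-hp .
\]
Substituting into~\eqref{eqn:step2}, we get $\bbE\Delta\le-\hb J$, where
\begin{align}
J&=(1-h)p-q-\tr PM+\frac{G}{\sqrt{1+\beta\hb G}}\label{eqn:J1}\\
&=F-hp-G\Bigl(1-\frac1{\sqrt{1+\beta\hb G}}\Bigr).\label{eqn:J2}
\end{align}
The two forms agree by~\eqref{eqn:GF}. We claim that
\begin{equation}\label{eqn:claim}
J\ge\tfrac12D-140\beta rh\,\nu .
\end{equation}
Note that $h\le1/1500$ and $\beta\hb r\le1/499$.

Suppose first that $\beta\hb G\le\frac1{12}$. From $G^2\le3FG+16\nu G$ we get $G^2\le6FG+256\nu^2$. The last term subtracted in~\eqref{eqn:J2} is therefore at most
\[
\tfrac12\beta\hb G^2\le\tfrac14F+128\beta\hb\nu^2 .
\]
Also $hp\le\frac14F+8h\nu$, by~\eqref{eqn:spec}. Since $\nu\le r$ and $F\ge D$, the claim follows.

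Suppose next that $\beta\hb G>\frac1{12}$. Then $G\ge r$, so~\eqref{eqn:q} gives $q\le2\sqrt{rG}$. Hence
\[
\frac{G}{\sqrt{1+\beta\hb G}}\ge\sqrt{\frac{G}{13\beta\hb}}\ge6\sqrt{rG}\ge3q .
\]
As $\tr PM\le q$, Equation~\eqref{eqn:J1} gives $J\ge(1-h)p+q\ge\frac12D$. This proves~\eqref{eqn:claim}.

\paragraph{Step 3: excess error.}
Let $C_*=TI+X\Gamma X^\top$ and $H_*=I-TC_*^{-1}$. The residual $H_*y-X\theta$ is orthogonal in $L^2$ to every coordinate of $y$, and has mean square $T\nu$. So for any fixed matrix $H'$,
\begin{equation}\label{eqn:pyth}
\bbE\nor{H'y-X\theta}^2=T\nu+\bbE\nor{(H'-H_*)y}^2 .
\end{equation}
We first take $H'=P$ and bound the last term in two ways. Put $Q=N+M=V^{-1/2}C_*V^{-1/2}$. Then $P-H_*=TV^{-1/2}(Q^{-1}-I)V^{-1/2}$, and since $N\preceq Q$,
\[
\bbE\nor{(P-H_*)y}^2=T\tr\bigl[N\,Q^{-1}(I-Q)^2\bigr]\le T\tr(I-Q)^2=TF .
\]
By~\eqref{eqn:pyth} the same quantity is at most $\bbE\nor{Py-X\theta}^2=T\tr NM+Tp\le T(p+q)$. It is therefore at most $TD$. Next, by~\eqref{eqn:HP},
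\[
\bbE\nor{(H-P)y}^2=h^2T\,\bbE\nor{N^{1/2}Hu}^2\le h^2T\tr H^2(N+M)\le\hb^2T(p+q).
\]
Combining these bounds with~\eqref{eqn:spec}, and using~\eqref{eqn:pyth} with $H'=H$, we obtain
\begin{equation}\label{eqn:excess}
\bbE\nor{X(\mu-\theta)}^2-T\nu\le2TD+2\hb^2T(4D+12\nu)\le3TD+hT\nu .
\end{equation}

\paragraph{Step 4: summation.}
Restore the task index and take full expectations. Each $\Phi_\Gamma(K_t)$ is integrable, because it is bounded below by~\eqref{eqn:floor} and its conditional increments are bounded above by~\eqref{eqn:claim}. Telescoping and using~\eqref{eqn:floor},
\[
\sum_t\bbE J_t\le\frac{\Phi_\Gamma(K_1)-\bbE\,\Phi_\Gamma(K_{n+1})}{\hb}\le\frac\Lambda h .
\]
By~\eqref{eqn:claim}, then,
\[
\sum_t\bbE D_t\le\frac{2\Lambda}{h}+280\beta rh\,\frac{R_n^*}{\sigma^2}.
\]
Summing~\eqref{eqn:excess} gives $R_n-R_n^*\le6\sigma^2\Lambda/h+(840\beta r+1)hR_n^*$, which implies the first inequality in~\eqref{eqn:oracle}. For the second, note that $\bbE[f(\theta_t)\mid\cF_t]=q_t$. Lemma~\ref{lem:loo} and~\eqref{eqn:spec} give $\bbE\ell_t\le64\,\bbE D_t+192\,\bbE\nu_t$. It remains to sum over $t$ and use $\beta rh\le1/500$. $\qed$

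\subsection{Proof of Proposition~\ref{prop:lower}}
Let $S_k$ be a sum of $k$ outer products of independent $\cN(0,I_r)$ vectors. Then $\bbE\tr S_k=kr$ and $\bbE\tr S_k^2=kr(k+r+1)$. By Cauchy-Schwarz,
\begin{equation}\label{eqn:wishart}
\bbE\tr S_k(I+S_k)^{-1}\ge\frac{(\bbE\tr S_k)^2}{\bbE\tr S_k(I+S_k)}=\frac{kr}{k+r+2}.
\end{equation}

(i) Revealing $W$ can only help, and the least error is then that of the oracle. Since $W^\top W/\sigma^2$ has the law of $S_d$, this is at least $\sigma^2dr/(d+r+2)\ge\sigma^2r/4$ per task.

Alternatively, write $\theta_t=Wz_t$ with $z_t\sim\cN(0,I_r)$, and reveal the $z_t$ instead. After $t$ tasks, each row of $W$ has a Gaussian posterior with covariance $\sigma^2(I+S_t)^{-1}$, where $S_t=\sum_{k\le t}z_kz_k^\top$. By exchangeability and~\eqref{eqn:wishart}, the least error on task $t$ is
\[
\sigma^2d\;\bbE\,z_t^\top(I+S_t)^{-1}z_t=\frac{\sigma^2d}{t}\,\bbE\tr S_t(I+S_t)^{-1}\ge\frac{\sigma^2dr}{t+r+2}.
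\]
Summing over $t$ gives the logarithmic bound.

(ii) With a prescribed coupling, $\mu_t$ is a fixed linear function of $y_t$. On average over $W$, the vector $\theta_t$ has second moment $r\sigma^2I$. The best linear estimator therefore has error $\sigma^2dr/(r+1)\ge\sigma^2d/2$. $\qed$

\subsection{Proof of Theorem~\ref{thm:free}}
Note that $b\ge1$ and $h\le\hb\le2h$.

\paragraph{Step 1: typical tasks.}
Let $\Pi$ be the orthogonal projection onto $U$. For a set $\mathcal G$ of indices of members lying in $U$, put
\[
\Gamma(\mathcal G)=\frac Tm\,\Pi+\frac1{n_0}\sum_{j\in\mathcal G}v_jv_j^\top,\qquad
\omega_j=v_j^\top\Gamma(\mathcal G)^{-1}v_j,
\]
where the inverse is taken on $U$. To {\em trim} $\mathcal G$, we repeatedly discard one index with $\omega_j>1/(18\hb)$, recomputing $\Gamma(\mathcal G)$ each time, until no such index is left. Let $\mathcal G_1$ be the result of trimming the set of all members in $U$. Let $\mathcal G_{t+1}$ be the result of deleting from $\mathcal G_t$ the index drawn at time $t$, if it is present, and trimming again. Then $\Gamma_t=\Gamma(\mathcal G_t)$ is $\cF_t$-measurable, and $\Gamma_{t+1}\preceq\Gamma_t$. We call task $t$ {\em typical} if its index lies in $\mathcal G_t$.

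Each discard multiplies the determinant of $\Gamma(\mathcal G)$ on $U$ by $1-\omega_j/n_0\le\exp(-1/(18\hb n_0))$, and deletions do not increase it. The eigenvalues on $U$ always lie in $[T/m,1+T/m]$, so the logarithm of this determinant falls by at most $rb$ in total. The number of discards over the whole run is therefore at most $18\hb n_0rb$. At least $n_0/2$ members are undrawn at each time, and so
\begin{equation}\label{eqn:atypical}
\Pr(\text{task $t$ is not typical}\mid\cF_t)\le\pi:=2\eta+72hrb .
\end{equation}

\paragraph{Step 2: drift for a given task.}
Condition on $\cF_t$ and on the member $\theta=v_j$ that is drawn, and apply Lemma~\ref{lem:step} with $\Gamma=\Gamma_t$. By (B3) and~\eqref{eqn:HP},
\begin{equation}\label{eqn:Ea}
\bbE_\xi\,a\le hf(\theta)+h\tr HN,\qquad \tr H-\tr HN=\tr HP\ge p .
\end{equation}
For any task, $f(\theta)\le m/T$. By concavity,
\[
\bbE_\xi\log(1+a)\le\log\bigl(1+hf(\theta)\bigr)+h\tr HN\le b+h\tr HN .
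\]
Dropping the last term of~\eqref{eqn:step1}, we get
\begin{equation}\label{eqn:any}
\bbE_\xi\Delta\le\hb q-hp+b .
\end{equation}

For a typical task we use~\eqref{eqn:step2}. The map $u\mapsto\psi(\hb u^\top Mu)$ is convex, since $\sqrt{1+2\hb u^\top Mu}$ is the Euclidean norm of an affine function of $u$. As $\xi$ has mean zero, Jensen's inequality gives
\[
\bbE_\xi\,\psi(\hb u^\top Mu)\ge\psi(\hb g),\qquad g:=\nor{\Gamma_t^{1/2}X^\top V^{-1}X\theta}^2 .
\]
Because $\theta$ lies in the range of $\Gamma_t$, Cauchy-Schwarz gives $f(\theta)^2\le\omega_jg$. It also gives, for $x\ge0$ and $\zeta\in[0,1]$,
\[
\sqrt{1+2x}\ge\sqrt{1-\zeta}+\sqrt{2\zeta x},\qquad\text{and hence}\qquad\psi(x)\ge\sqrt{2\zeta x}-\zeta .
\]
We take $\zeta=18\hb\omega_j$, which is at most one for a typical task. Then $\psi(\hb g)\ge6\hb f(\theta)-18\hb\omega_j$. Together with~\eqref{eqn:step2} and~\eqref{eqn:Ea}, this yields
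\begin{equation}\label{eqn:typical}
\bbE_\xi\Delta\le\hb q-hp-5\hb f(\theta)+18\hb\omega_j .
\end{equation}

\paragraph{Step 3: averaging over the task.}
Let $n_t\in[n_0/2,n_0]$ be the number of undrawn members, and put $\bar f=n_t^{-1}\sum_{j\in\mathcal G_t}f(v_j)$. The quantities $p,q$ and the function $f$ are $\cF_t$-measurable, so they do not depend on which member is drawn. From the definition of $\Gamma_t$ and $\tr X^\top V^{-1}X\le m/T$,
\[
q=\tr\bigl(X^\top V^{-1}X\,\Gamma_t\bigr)\le1+\bar f,\qquad
\frac1{n_t}\sum_{j\in\mathcal G_t}\omega_j\le2r .
\]
Average~\eqref{eqn:typical} over the typical members and~\eqref{eqn:any} over the others, using~\eqref{eqn:atypical}:
\[
\bbE[\Delta\mid\cF_t]\le\hb(1+\bar f)-hp-5\hb\bar f+36\hb r+\pi b\le-h(p+\bar f)+74hr+\pi b .
\]

\paragraph{Step 4: summation.}
Since $\Gamma_{t+1}\preceq\Gamma_t$, we have $\Phi_{\Gamma_{t+1}}(K_{t+1})\le\Phi_{\Gamma_t}(K_{t+1})$, and the last bound telescopes. At the start, $\Phi_{\Gamma_1}(I)\le2(r+1)\le4d$. At the end, $\Phi_{\Gamma_{n+1}}(K_{n+1})\ge-db$, by~\eqref{eqn:floor} and (B2). Therefore
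\[
\sum_{t=1}^n\bbE(p_t+\bar f_t)\le\frac{5db}{h}+n\Bigl(74r+72rb^2+\frac{2\eta b}{h}\Bigr).
\]
Use Lemma~\ref{lem:loo} on typical tasks and $\ell_t\le m$ on the others. This gives $\bbE[\ell_t\mid\cF_t]\le16(p_t+\bar f_t)+\pi m$, so that
\[
\frac1{nm}\sum_{t=1}^n\bbE\,\ell_t\le\frac{80\,db}{hnm}+\frac{2336\,rb^2}{m}+\frac{32\,\eta b}{hm}+2\eta+72hrb .
\]
Since $hm\ge1$, this proves~\eqref{eqn:free}. $\qed$

\subsection{Proof of Corollary~\ref{cor:mc}}
Run~\eqref{eqn:rule} once on the rows matched to $\cP_1,\ldots,\cP_n$, and once on the rows matched to $\cP_{n+1},\ldots,\cP_{2n}$. In each run the tasks are drawn without replacement from the $2n$ rows, independently of the inputs, so (B1)--(B3) hold with $\eta=0$. Let $\hat\theta_t=\mu_t^{(m)}$. Given $K_t$ and $\theta_t$, the inputs of task $t$ are independent draws from $\cP_t$, and $\hat\theta_t$ does not use the last of them. By symmetry, the probability of an error larger than $\delta$ at a fresh point is at most $\bbE\ell_t/m$. Averaging over $t$ and applying~\eqref{eqn:free-simple} completes the proof. $\qed$

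\end{document}
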